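\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tos}{\rightrightarrows}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{fact}[theo]{Fact}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title[Maximality of limits of monotone operators]
{Maximality of limits of monotone operators
characterized through their representative functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H05, 49J53, 49J52, 46B10}
\keywords{Maximal monotone operator, type (D), representative function,
epi-convergence, Mosco-convergence, compactness, subdifferential}

\begin{abstract}
Garc\'{\i}a and Lassonde proved that, in a reflexive Banach space,
Mosco-convergence of representative functions is sufficient for a limit of
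maximal monotone operators to be maximal monotone. We give a condition that
is both necessary and sufficient, and we do so in every Banach space within
the class of operators of type (D), which in the reflexive case contains all
maximal monotone operators. For epi-convergent representative functions, the
condition is Mosco's lower inequality, taken in the weak-star topology, with
the duality product in place of the limit function. The proof also
characterizes the families of operators that are relatively compact for graph
convergence. We then show that Mosco-convergence is sufficient only in
reflexive spaces, and in these spaces we determine all the limits for which
it is necessary.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $X$ is a nonzero real Banach space, regarded as a subspace of
$X^{**}$. We put
$$Z:=X\times X^*\ \subset\ W:=X^{**}\times X^*,$$
with the norm $\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$.
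For $w=(x,x^*)$ and $w'=(y,y^*)$ in $W$, let
$$
c(w):=\langle x,x^*\rangle,\quad
w\cdot w':=\langle x,y^*\rangle+\langle y,x^*\rangle,\quad
r(w):=\tfrac12\|w\|^2+c(w).
$$
Then $c(w\pm w')=c(w)\pm w\cdot w'+c(w')$, $|w\cdot w'|\le\|w\|\|w'\|$,
$w\cdot w=2c(w)$ and $r\ge0$. Both $c$ and $r$ are uniformly continuous on
bounded sets. The product $z\cdot w$ identifies $W$ with the dual of $Z$.
Conjugates and subdifferentials of functions on $Z$ refer to this duality, as
does the weak-star topology $\sigma(X^{**},X^*)\times\sigma(X^*,X)$ of $W$.
Unless otherwise stated, topological notions refer to the norm.
We write $\Gamma(E)$ for the set of proper lower semicontinuous (lsc) convex
functions on a Banach space $E$, $\delta_A$ for the indicator function of a
set $A$, and $d(\cdot,A)$ for the distance to $A$.

An operator $T:X\tos X^*$ is identified with its graph in $Z$. It is
\smallbreak
$\bullet$ \emph{monotone} if $c(s-t)\ge0$ for all $s,t\in T$,
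\smallbreak
$\bullet$ \emph{maximal monotone} if, in addition, no other monotone subset
of $Z$ contains it,
\smallbreak
$\bullet$ \emph{of type (D)} \cite{Gos71} if it is maximal monotone and every
$w\in W$ such that $c(w-t)\ge0$ for all $t\in T$ is the limit of a bounded net
of $T$ for the topology $\sigma(X^{**},X^*)\times$norm.
\smallbreak
\noindent
When $X$ is reflexive, ``of type (D)'' just means ``maximal monotone''. In any
Banach space, the subdifferential of a function of $\Gamma(X)$ is of type (D)
\cite{Gos71}.

For a function $f\ge c$ on $Z$, let $L(f):=\{z\in Z:f(z)=c(z)\}$. An element of
$$\F(Z):=\{f\in\Gamma(Z):f\ge c\}$$
is called a \emph{representative function} of $L(f)$. The \emph{Fitzpatrick
function} of a nonempty $T\subset Z$ is
$$
\varphi_T(z):=\sup_{t\in T}\,\bigl(z\cdot t-c(t)\bigr)
=c(z)-\inf_{t\in T}c(z-t),\qquad z\in Z.
$$

\begin{fact}[\cite{Fit88,BS02}]\label{fitz}
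If $f\in\F(Z)$, then $L(f)$ is monotone and $z\in\partial f(z)$ for every
$z\in L(f)$. If $T$ is maximal monotone, then $\varphi_T$ is its smallest
representative function; if moreover $X$ is reflexive, $\varphi_T^*$ is the
largest one.
\end{fact}

\begin{fact}[\cite{MS10,MS11,Sim16}]\label{typeD}
For a closed monotone set $T\subset Z$, the following are equivalent:
\smallbreak
{\rm (a)} $T$ is of type (D);

{\rm (b)} $T$ is maximal monotone and $\sup_{t\in T}(w\cdot t-c(t))\ge c(w)$
for all $w\in W$;

{\rm (c)} $\inf_{t\in T}r(t-z)=0$ for all $z\in Z$.
\end{fact}

Since (a) is unaffected by a renorming, an operator of type (D) satisfies (c)
for every equivalent norm on $X$, with the dual norm on $X^*$.

The \emph{lower} and \emph{upper limits} of a net $(T_i)_{i\in I}$ of
operators are
\begin{align*}
\liminf T_i&:=\{z\in Z:\lim\nolimits_i d(z,T_i)=0\},\\
\limsup T_i&:=\{z\in Z:\liminf\nolimits_i d(z,T_i)=0\}.
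\end{align*}
The net \emph{converges} to $T$ if both sets equal $T$. The \emph{upper} and
\emph{lower epi-limits} of a net of functions $(f_i)$ are
$$
\overline f(z):=\lim_{\delta\downarrow0}\limsup_i\inf_{\|y-z\|<\delta}f_i(y),
\qquad
\underline f(z):=\lim_{\delta\downarrow0}\liminf_i\inf_{\|y-z\|<\delta}f_i(y).
$$
They are lsc, and $\overline f$ is convex when the $f_i$ are. The net
\emph{epi-converges} to $f$ if $\overline f=\underline f=f$. For a sequence,
this means that $f(z)\le\liminf f_n(z_n)$ whenever $z_n\to z$, and that each
$z$ has a \emph{recovery sequence} $z_n\to z$ with $f_n(z_n)\to f(z)$. If the
inequality also holds whenever $z_n\to z$ weakly, the sequence
\emph{Mosco-converges} to $f$.

Our starting point is the following theorem of Garc\'{\i}a and Lassonde.

\begin{fact}[{\cite[Theorem 2.2]{GL19}}]\label{GL}
Let $X$ be reflexive, let $f_n\in\F(Z)$ represent maximal monotone operators
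$T_n$, and let $f\in\Gamma(Z)$.
\smallbreak
{\rm (1)} Epi-convergence of $(f_n)$ to $f$ implies $\liminf T_n=L(f)$.

{\rm (2)} Mosco-convergence of $(f_n)$ to $f$ implies that this operator is
maximal monotone.
\end{fact}

Representative functions were used earlier in convergence questions by Penot
and Z\u{a}linescu \cite{PZ06}, and by Ghoussoub, Moameni and Zarate Saiz
\cite{GMZ10} in the selfdual case. The lower limit of a sequence of maximal
monotone operators was shown to be representable in \cite{GL12} for reflexive
spaces, and by Bueno, Garc\'{\i}a and Marques Alves \cite{BGM14} for operators
of type (D) in any Banach space. It need not be maximal, even for a convergent
sequence with nonempty limit in a Hilbert space: see Wachsmuth \cite{Wac21}
and Adly, Attouch and Rockafellar \cite{AAR23}. Besides Fact \ref{GL}, known
sufficient conditions for the maximality of a nonempty limit include
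Mosco-convergence of the graphs in reflexive spaces \cite[Theorem 3.5]{GL12},
and bounded Hausdorff convergence or a local compactness assumption in Hilbert
spaces \cite{AAR23}.

We show that the matter is decided by the following property of $(T_i)$:
\smallbreak
\begin{itemize}
\item[(P)] for every subnet $(T_{i_\alpha})$ and every bounded net
$z_\alpha\in T_{i_\alpha}$ with weak-star limit $w\in W$, one has
$c(w)\le\liminf_\alpha c(z_\alpha)$.
\end{itemize}
\smallbreak
\noindent Its counterpart for a net $(f_i)\subset\F(Z)$ is:
\smallbreak
\begin{itemize}
\item[(P$'$)] for every subnet $(f_{i_\alpha})$ and every bounded net
$z_\alpha\in Z$ with weak-star limit $w\in W$, one has
$c(w)\le\liminf_\alpha f_{i_\alpha}(z_\alpha)$.
\end{itemize}
\smallbreak
\noindent Neither condition refers to a limit operator or a limit function.
For operators $T_i=L(f_i)$ of type (D) in an arbitrary Banach space, and
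without any convergence assumption, Theorem \ref{main} gives:
\smallbreak
(1) the formulas $\liminf T_i=L(\overline f)$ and
$\limsup T_i=L(\underline f)$;
\smallbreak
(2) the criterion: $\liminf T_i$ is of type (D) if and only if $\overline f$
is proper, $L(\underline f)$ is monotone and (P$'$) holds.
\smallbreak
The formulas follow quickly from a known distance estimate, and the necessity
of (P$'$) is a classical monotonicity argument (compare \cite{BCP70}). The
main point is sufficiency. It rests on a compactness principle, which produces
\emph{strong} limits from (P) in spaces where neither weak compactness nor a
good renorming is available.

Section \ref{secMosco} determines the exact scope of the hypothesis of
Fact \ref{GL}\,(2). Section \ref{secSub} applies the criterion to operators
defined through subdifferentials. In nonreflexive spaces, we make no claim
about maximal monotone operators that are not of type (D).

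\section{Maximality of the limit}

We begin with two standard estimates. For bounds of the second kind, see
\cite{VZ09} and, for the sharp constant, \cite{Yan26}.

\begin{lem}\label{est}
{\rm (1)} Let $a,b\in Z$ and $\eps\ge0$. If $r(a)\le\eps^2$ and $c(a+b)\ge0$,
then $\|a\|\le3\|b\|+2\eps$.
\smallbreak
{\rm (2)} If $f$ represents an operator $T$ of type (D), then
$f\ge c+\frac12d(\cdot,T)^2$.
\end{lem}

\begin{proof}
(1) We have
$\frac12\|a\|^2\le\eps^2-c(a)\le\eps^2+\|a\|\|b\|+\frac12\|b\|^2$.
Thus $(\|a\|-\|b\|)^2\le2\|b\|^2+2\eps^2$, which gives the bound.

(2) For $z\in Z$ and $t\in T$, the inequality $f\ge\varphi_T$ gives
$$f(z)-c(z)\ge-c(t-z)\ge\tfrac12d(z,T)^2-r(t-z).$$
Now apply Fact \ref{typeD}\,(c).
\end{proof}

The next lemma is the core of the paper. It says that, under (P), the
approximate minimizers in Fact \ref{typeD}\,(c) can be found near one finite
set for all large $i$. Its proof uses a whole net of equivalent norms, built,
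as in Kadec's classical renorming, from distances to finite-dimensional
subspaces.

\begin{lem}\label{key}
Let $(T_i)_{i\in I}$ be a net of operators of type (D) that satisfies
{\rm (P)} and $\limsup_i d(0,T_i)<\infty$. For every $p\in Z$ and $\eps>0$
there is a nonempty finite set $K\subset Z$ such that
$$
\max_{z\in K}r(z-p)\le\eps^2
\quad\text{and}\quad
\min_{z\in K}d(z,T_i)\le\eps\ \text{ for all large } i.
$$
\end{lem}

\begin{proof}
The function $w\mapsto c(w-p)-c(w)$ is weak-star continuous, so the
hypotheses are invariant under translation and we may take $p=0$. Passing to a
tail of $I$, we may assume that there are $s_i\in T_i$ with $\|s_i\|\le M$ for
all $i$.

\smallbreak
\textit{Step 1: the norms.} For a finite-dimensional subspace $G\subset X^*$,
put
$$\|x\|_G:=\max\{\langle x,g\rangle:g\in G,\ \|g\|\le1\}.$$
Let $\mathcal B$ be the set of triples $\beta=(F,G,\eta)$, where
$F\subset X$ and $G\subset X^*$ are finite-dimensional subspaces,
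$0<\eta\le1$, and
\begin{equation}\label{norming}
\|e\|\le(1+\eta)\|e\|_G\quad\text{for all } e\in F.
\end{equation}
Order $\mathcal B$ by letting $F$ and $G$ increase and $\eta$ decrease.
Since the unit sphere of $F$ is compact, any triple can be made to satisfy
\eqref{norming} by enlarging $G$. Hence $\mathcal B$ is directed. Along
$\mathcal B$, we have $\eta\to0$, each point of $X$ eventually lies in $F$,
and each point of $X^*$ eventually lies in $G$. Define
$$|x|_\beta^2:=\|x\|_G^2+d(x,F)^2,\qquad x\in X.$$
Applying \eqref{norming} to a point of $F$ nearest to $x$, we get
$\|x\|\le2\|x\|_G+3d(x,F)$. Therefore $|\cdot|_\beta$ is a norm with
\begin{equation}\label{equiv}
\tfrac14\|\cdot\|\le|\cdot|_\beta\le4\|\cdot\|.
\end{equation}
The same bounds hold for the dual norm on $X^*$ and for the associated norm
on $Z$, both also denoted by $|\cdot|_\beta$.

The map $x\mapsto(x|_G,x+F)$ embeds $(X,|\cdot|_\beta)$ isometrically in
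$G^*\oplus_2X/F$, whose dual is $G\oplus_2F^\perp$. By the Hahn--Banach
theorem, every $x^*\in X^*$ can thus be written as
\begin{equation}\label{split}
x^*=g+y^*,\quad g\in G,\quad y^*\in F^\perp,\quad
|x^*|_\beta^2=\|g\|^2+\|y^*\|^2.
\end{equation}

For each $(\beta,i)\in\mathcal B\times I$, Fact \ref{typeD}\,(c) for the norm
$|\cdot|_\beta$ provides $t=(x,x^*)\in T_i$ with
$\frac12|t|_\beta^2+c(t)\le\eta^2$. Decompose $x^*$ as in \eqref{split}, let
$e\in F$ be nearest to $x$, and set
$$
k:=(e,g)\in F\times G,\qquad
\rho:=\|t-k\|=\bigl(d(x,F)^2+\|y^*\|^2\bigr)^{1/2}.
$$
We regard all these objects as nets indexed by the product directed set
$\mathcal B\times I$. The choice of $t$ reads
\begin{equation}\label{energy}
\tfrac12\|x\|_G^2+\tfrac12\|g\|^2+c(t)+\tfrac12\rho^2\le\eta^2.
\end{equation}
Lemma \ref{est}\,(1), applied in the norm $|\cdot|_\beta$ with $a=t$ and
$b=-s_i$, gives $|t|_\beta\le12M+2$. By \eqref{equiv} and \eqref{split}, the
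nets $t$, $g$, $y^*$, $k$ and $\rho$ are bounded.

\smallbreak
\textit{Step 2: $\rho\to0$.} Otherwise, there is a subnet along which
$\rho\ge\rho_0>0$ and $t$ converges weak-star to some $w=(\xi,\xi^*)\in W$.
We work along this subnet.

Each point of $X$ is eventually annihilated by $y^*$. Hence
$g=x^*-y^*\to\xi^*$ weak-star, and $\liminf\|g\|\ge\|\xi^*\|$.
Each $u^*$ in the unit ball of $X^*$ eventually lies in $G$, so
$\liminf\|x\|_G\ge\lim\langle x,u^*\rangle=\langle\xi,u^*\rangle$. Hence
$\liminf\|x\|_G\ge\|\xi\|$. Finally, the corresponding operators $T_i$ form a
subnet of the original net, so (P) gives $\liminf c(t)\ge c(w)$. Taking lower
limits in \eqref{energy}, we obtain
$$r(w)+\tfrac12\rho_0^2\le0,$$
which is impossible since $r\ge0$ on $W$.

\smallbreak
\textit{Step 3: the finite set.} By Step 2, $c(k)-c(t)\to0$. By
\eqref{norming}, $\|e\|\le(1+\eta)(\|x\|_G+\rho)$. Since all the nets are
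bounded,
$$r(k)\le\tfrac12\|x\|_G^2+\tfrac12\|g\|^2+c(t)+o(1),$$
so $r(k)\to0$ by \eqref{energy}. We can therefore fix $\beta=(F,G,\eta)$ and
$i_1$ such that $\rho_{\beta,i}\le\eps/2$ and $r(k_{\beta,i})\le\eps^2$ for
all $i\ge i_1$. The set $\{k_{\beta,i}:i\ge i_1\}$ is bounded in the
finite-dimensional space $F\times G$, so it contains a finite
$(\eps/2)$-dense subset $K$. This set has the required properties.
\end{proof}

We now pass from approximate to exact limit points by a Cauchy sequence
argument of the kind used in \cite{VZ09,Sim16}.

\begin{prop}\label{subnet}
Let $(T_i)$ be a net of operators of type (D) that satisfies {\rm (P)} and
$\limsup_i d(0,T_i)<\infty$. Then a subnet of $(T_i)$ converges to an operator
of type (D).
\end{prop}

\begin{proof}
The hypotheses pass to subnets. By compactness of $[0,+\infty]^Z$, we may
assume that $\Delta(z):=\lim_i d(z,T_i)$ exists for every $z\in Z$. The
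function $\Delta$ is finite and $1$-Lipschitz, and $(T_i)$ converges to the
closed monotone set $S:=\{\Delta=0\}$. We check that $S$ satisfies
Fact \ref{typeD}\,(c).

Fix $p\in Z$ and $0<\eps\le1$, and put $\eps_k:=2^{-k}\eps$. Starting from
$z_{-1}:=p$, Lemma \ref{key} yields inductively points $z_k$ such that
$$\Delta(z_k)\le\eps_k,\qquad r(z_k-z_{k-1})\le\eps_k^2\qquad(k\ge0).$$
Given $k\ge0$, some $T_i$ contains points $t,t'$ with $\|t-z_k\|\le2\eps_k$
and $\|t'-z_{k+1}\|\le\eps_k$. Lemma \ref{est}\,(1), with $a=z_{k+1}-z_k$ and
$a+b=t'-t$, gives
$$\|z_{k+1}-z_k\|\le9\eps_k+2\eps_{k+1}=10\eps_k.$$
So $(z_k)$ converges to a point $s\in S$ with $\|s-z_0\|\le20\eps$.

Likewise, some $T_i$ contains a point within $\Delta(p)+1$ of $p$ and a point
within $2$ of $z_0$, whence $\|z_0-p\|\le3\Delta(p)+11$. This bound does not
depend on $\eps$. Since $r(z_0-p)\le\eps^2$ and $r$ is uniformly continuous on
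bounded sets, $r(s-p)\to0$ as $\eps\to0$. Thus $\inf_{s\in S}r(s-p)=0$.
\end{proof}

\begin{theo}\label{main}
Let $X$ be a Banach space and let $(f_i)\subset\F(Z)$ be a net such that each
$T_i:=L(f_i)$ is of type (D).
\smallbreak
{\rm (1)} One has $\overline f\ge\underline f\ge c$,
$\ \liminf T_i=L(\overline f)$ and $\limsup T_i=L(\underline f)$.
\smallbreak
{\rm (2)} The following are equivalent, and they imply that $(T_i)$ converges:
\begin{itemize}
\item[(a)] $\liminf T_i$ is maximal monotone of type (D);
\item[(b)] $\overline f\not\equiv+\infty$, $L(\underline f)$ is monotone, and
$(f_i)$ satisfies {\rm (P$'$)};
\item[(c)] $\limsup_i d(0,T_i)<\infty$, $\limsup T_i$ is monotone, and
$(T_i)$ satisfies {\rm (P)}.
\end{itemize}
\smallbreak
{\rm (3)} If $(f_i)$ epi-converges to $f\not\equiv+\infty$, then $(T_i)$
converges to $L(f)$, and each of {\rm (P)} and {\rm (P$'$)} is necessary and
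sufficient for $L(f)$ to be maximal monotone of type (D).
\end{theo}

\begin{proof}
(1) Fix $z\in Z$. Put $m_i(\delta):=\inf_{\|y-z\|<\delta}f_i(y)$ and
$\omega(\delta):=\delta\|z\|+\delta^2/2$. By Lemma \ref{est}\,(2),
$$
m_i(\delta)\ge c(z)-\omega(\delta)+\tfrac12\bigl(d(z,T_i)-\delta\bigr)_+^2.
$$
Consequently,
\begin{equation}\label{gap}
\begin{aligned}
\overline f(z)&\ge c(z)+\tfrac12\limsup\nolimits_i d(z,T_i)^2,\\
\underline f(z)&\ge c(z)+\tfrac12\liminf\nolimits_i d(z,T_i)^2.
\end{aligned}
\end{equation}
This gives $\underline f\ge c$, $L(\overline f)\subset\liminf T_i$ and
$L(\underline f)\subset\limsup T_i$. The reverse inclusions hold because
$m_i(\delta)\le c(z)+\omega(\delta)$ as soon as $d(z,T_i)<\delta$.

\smallbreak
(2) (a)$\Rightarrow$(b). Let $T:=\liminf T_i$. As $T$ is nonempty,
$\overline f\not\equiv+\infty$ by (1). If $s\in\limsup T_i$ and $t\in T$, then
$s$ and $t$ can be approximated by points of the same $T_i$, so $c(s-t)\ge0$.
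By maximality, $\limsup T_i=T$. Thus $(T_i)$ converges and
$L(\underline f)=T$ is monotone.

Let $z_\alpha\to w$ be as in (P$'$). Given $t\in T$, choose $t_i\in T_i$ with
$\|t_i-t\|\le2d(t,T_i)$. Since $f_i\ge\varphi_{T_i}$ and $(z_\alpha)$ is
bounded,
\begin{equation}\label{lower}
\liminf_\alpha f_{i_\alpha}(z_\alpha)\ge
\lim_\alpha\bigl(z_\alpha\cdot t_{i_\alpha}-c(t_{i_\alpha})\bigr)
=w\cdot t-c(t).
\end{equation}
Taking the supremum over $t\in T$ and using Fact \ref{typeD}\,(b), we get
(P$'$).

(b)$\Rightarrow$(c). The three assertions follow respectively from
\eqref{gap}, from (1), and from the equality $f_i=c$ on $T_i$.

(c)$\Rightarrow$(a). Let $S:=\limsup T_i$. By Proposition \ref{subnet}, every
subnet of $(T_i)$ has a further subnet converging to an operator of type (D).
This operator is maximal and lies in the monotone set $S$, so it equals $S$.
Hence $S$ is of type (D). Moreover, for $z\in S$, no subnet of $(d(z,T_i))$
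stays bounded away from $0$. Therefore $\liminf T_i=S$.

\smallbreak
(3) Here $\overline f=\underline f=f$, so $(T_i)$ converges to $L(f)$ by (1),
and this limit is monotone. In view of \eqref{gap}, the first two assertions
of both (b) and (c) hold, and (2) applies.
\end{proof}

None of the three conditions in (c) can be omitted. For the first, take
$T_n=\{n\}\times\R$. For the second, let $T_n$ alternate between the two axes
of $\R^2$, as in \cite{GL12}. For the third, see Proposition \ref{reflexive}.

In the setting of Fact \ref{GL}, neither nets nor type (D) are needed in the
statement.

\begin{cor}\label{seq}
Let $X$ be reflexive and let $f_n\in\F(Z)$ represent maximal monotone
operators $T_n$. Suppose that $(f_n)$ epi-converges to $f\not\equiv+\infty$.
Then $(T_n)$ converges to $L(f)$, and $L(f)$ is maximal monotone if and only if
\begin{equation}\label{seqP}
c(z)\le\liminf_n f_n(z_n)\quad\text{whenever } z_n\to z\text{ weakly}.
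\end{equation}
\end{cor}

\begin{proof}
Clearly (P$'$) implies \eqref{seqP}. By Theorem \ref{main}\,(3), it suffices
to show that \eqref{seqP} implies (P). If (P) fails, there is a bounded net
$z_\alpha\in T_{n_\alpha}$ with $n_\alpha\to\infty$, $z_\alpha\to z$ weakly
and $c(z_\alpha)\to\gamma<c(z)$. Then $(z,\gamma,0)$ lies in the weak closure
of the bounded set $\{(z_\alpha,c(z_\alpha),1/n_\alpha)\}\subset Z\times\R^2$.
In a reflexive space, every point in the weak closure of a bounded set is the
weak limit of a sequence from that set \cite[Section 2.8]{Meg98}. We thus
obtain indices $n_1<n_2<\cdots$ and points $y_{n_k}\in T_{n_k}$ such that
$y_{n_k}\to z$ weakly and $f_{n_k}(y_{n_k})\to\gamma$. Setting $y_n:=z$ for
the other indices contradicts \eqref{seqP}.
\end{proof}

Since $f\ge c$, Mosco-convergence implies \eqref{seqP}, and we recover
Fact \ref{GL}. Another consequence is a theorem of Ascoli type for graph
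convergence.

\begin{cor}\label{ascoli}
Let $\mathcal T$ be a family of operators of type (D) on a Banach space. Every
net in $\mathcal T$ has a subnet converging to an operator of type (D) if and
only if
\smallbreak
{\rm (i)} $\sup_{T\in\mathcal T}d(0,T)<\infty$, and

{\rm (ii)} $c(w)\le\liminf c(z_\alpha)$ for every bounded net $(z_\alpha)$ in
$\bigcup_{T\in\mathcal T}T$ with weak-star limit $w\in W$.
\end{cor}

\begin{proof}
Sufficiency is Proposition \ref{subnet}. Conversely, (i) holds because a
sequence with $d(0,T_n)\to\infty$ has no subnet with a nonempty limit. For
(ii), choose $T_\alpha\in\mathcal T$ containing $z_\alpha$. Pass to a subnet
along which $c(z_\alpha)$ tends to its lower limit, and then to one along
which $(T_\alpha)$ converges to an operator of type (D). By
Theorem \ref{main}\,(2), this last net satisfies (P).
\end{proof}

For instance, (ii) holds if every bounded part of $\bigcup_{T\in\mathcal T}T$
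has a relatively compact projection on $X$ or on $X^*$, since one component of
$z_\alpha$ then converges in norm. Compare \cite{AAR23} for Hilbert spaces.

\section{Comparison with Mosco-convergence}\label{secMosco}

We first show that the bidual cannot be avoided in (P$'$): as it stands,
Fact \ref{GL}\,(2) fails in every nonreflexive space, even for
subdifferentials.

\begin{prop}\label{reflexive}
If $X$ is not reflexive, there is a sequence $(f_n)\subset\F(Z)$ that
represents subdifferentials and Mosco-converges to some $f\in\F(Z)$ for which
$L(f)$ is nonempty and not maximal monotone.
\end{prop}

\begin{proof}
By James' theorem, some $u^*\in X^*$ of norm one does not attain its norm. The
closed convex sets
$$C_n:=\Bigl\{x\in X:\frac n{n+1}\|x\|\le\langle x,u^*\rangle\le1\Bigr\},
\qquad n\ge1,$$
lie in the ball of radius $2$ and decrease to $\{0\}$. Their support functions
$s_n$ satisfy $s_n(u^*)=1$. They decrease to a nonnegative, convex,
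$2$-Lipschitz function $s$, with $s(0)=0$ and $s(u^*)=1$. Put
$$
f_n(x,x^*):=\delta_{C_n}(x)+s_n(x^*),\qquad
f(x,x^*):=\delta_{\{0\}}(x)+s(x^*).
$$
Then $f_n$ represents $\partial\delta_{C_n}$, and $f_n\to f$ pointwise, so
constant sequences are recovery sequences. For $n\ge m$, $f_n$ majorizes the
weakly lsc function $\delta_{C_m}(x)+s(x^*)$, and the supremum of these
functions over $m$ is $f$. Hence $(f_n)$ Mosco-converges to $f$. But
$L(f)=\{0\}\times s^{-1}(0)$ is a nonempty proper subset of the monotone set
$\{0\}\times X^*$.
\end{proof}

We turn to necessity. By \cite[Theorem 2.3]{GL19}, maximal monotone operators
\emph{with convex graphs} whose lower limit is maximal monotone admit
epi-convergent representative functions. The next theorem settles what happens
in reflexive spaces without convexity. A \emph{null line} is a set
$t+\R v\subset Z$ with $v\ne0$ and $c(v)=0$.

\begin{theo}\label{converse}
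Let $X$ be reflexive and let $T\subset Z$ be maximal monotone. The following
are equivalent:
\begin{itemize}
\item[(a)] for every sequence $(T_n)$ of maximal monotone operators converging
to $T$, the sequence $(\varphi_{T_n})$ Mosco-converges to $\varphi_T$;
\item[(b)] every such sequence $(T_n)$ admits an epi-convergent sequence of
representative functions;
\item[(c)] $T$ has only one representative function, or $X$ is
finite-dimensional and $T$ contains no null line.
\end{itemize}
\end{theo}

\begin{proof}
(a)$\Rightarrow$(b) is clear.

\smallbreak
(b)$\Rightarrow$(c). Suppose that (c) fails. We first find $u_n\in Z$ with
\begin{equation}\label{un}
c(u_n)=1,\qquad u_n\cdot(z-z')\to0\quad\text{for all } z,z'\in\dom\varphi_T.
\end{equation}
If $\dim X=\infty$, take a weakly null sequence of unit vectors $x_n$, and
unit functionals $x_n^*$ with $\langle x_n,x_n^*\rangle=1$. We may assume that
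$x_n^*\to x^*$ weakly. Then $(x_n,x_n^*-x^*)$ is weakly null and
$c(x_n,x_n^*-x^*)\to1$, so it suffices to rescale a tail of this sequence.

If $\dim X<\infty$, then $T$ contains a null line $t_0+\R v$. For
$z\in\dom\varphi_T$, the affine function $\lambda\mapsto c(z-t_0-\lambda v)$
is bounded below, so $v\cdot(z-t_0)=0$. Choose $v'$ with $v\cdot v'=1$. Then
$u_n:=(n-c(v')/n)\,v+v'/n$ satisfies \eqref{un}.

Since $T$ has several representative functions, Fact \ref{fitz} shows that
$\varphi_T(a_0)<\varphi_T^*(a_0)$ at some point $a_0$. So there are $a_1\in Z$
and $\eps>0$ with
\begin{equation}\label{pair}
\varphi_T(a_0)+\varphi_T(a_1)+2\eps<a_0\cdot a_1.
\end{equation}
Given $n$, let $a:=a_0$ if $n$ is even and $a:=a_1$ if $n$ is odd. Put
$\gamma:=\varphi_T(a)-c(a)+\eps>0$, $v_n:=\sqrt\gamma\,u_n$, and
$$S_n:=\{t\in T:|v_n\cdot(a-t)|\le\eps\}\cup\{a+v_n,\,a-v_n\}.$$
This set is monotone. Indeed, $c(2v_n)>0$, and for $t$ in the first part of
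$S_n$,
$$c(a\pm v_n-t)\ge c(a-t)-\eps+\gamma=c(a-t)+\varphi_T(a)-c(a)\ge0.$$
Let $T_n$ be a maximal monotone extension of $S_n$. By \eqref{un}, each
$t\in T$ belongs to $T_n$ for large $n$. Hence the monotone set $\liminf T_n$
equals $T$, and $(T_n)$ converges to $T$ by Theorem \ref{main}.

Let $f_n$ be any representative function of $T_n$. The mean of $c(a+v_n)$ and
$c(a-v_n)$ is $\varphi_T(a)+\eps$. Convexity of $f_n$ and the inequality
$f_n\ge\varphi_{T_n}$ therefore give
$$
f_n(a)\le\varphi_T(a)+\eps,\qquad
f_n(z)\ge z\cdot a-\varphi_T(a)-\eps\quad(z\in Z).
$$
Using the first inequality for even $n$, the second for odd $n$, and
\eqref{pair}, we obtain
$$
\underline f(a_0)\le\varphi_T(a_0)+\eps
<a_0\cdot a_1-\varphi_T(a_1)-\eps\le\overline f(a_0).
$$
So $(f_n)$ does not epi-converge, and (b) fails.

\smallbreak
(c)$\Rightarrow$(a). Let $\overline\varphi$ be the upper epi-limit of
$(\varphi_{T_n})$. Mosco's lower inequality follows from \eqref{lower}, so we
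only have to prove that $\overline\varphi\le\varphi_T$. By
Theorem \ref{main}\,(1), $\overline\varphi$ represents $T$. This settles the
case of a unique representative function.

Assume now that $\dim X<\infty$ and that $T$ contains no null line. Put
$\sigma(v):=\sup_{t\in T}v\cdot t$, $N:=\{v\in Z\setminus\{0\}:c(v)=0\}$ and
$$\Omega:=\{z\in\dom\varphi_T:v\cdot z<\sigma(v)\text{ for all } v\in N\}.$$

We claim that $\limsup_n\varphi_{T_n}(z)\le\varphi_T(z)$ for $z\in\Omega$.
If not, there are $\eps>0$ and, along a subsequence, points $t_n\in T_n$ with
$z\cdot t_n-c(t_n)\ge\varphi_T(z)+\eps$. A cluster point of $(t_n)$ would lie
in $T$ and contradict the definition of $\varphi_T$. So $\|t_n\|\to\infty$,
and we may assume that $t_n/\|t_n\|\to v$. For $s\in T$, take $s_n\in T_n$
with $s_n\to s$. Then
$$t_n\cdot s_n-c(s_n)\le c(t_n)\le t_n\cdot z-\varphi_T(z).$$
Division by $\|t_n\|^2$ shows that $v\in N$, and division by $\|t_n\|$ shows
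that $v\cdot s\le v\cdot z$. Thus $\sigma(v)\le v\cdot z$, contrary to
$z\in\Omega$. This proves the claim, so $\overline\varphi\le\varphi_T$ on
$\Omega$.

Next, let $z_0$ be a relative interior point of the convex hull of $T$. Then
$z_0\in\Omega$. Otherwise $t\mapsto v\cdot t$ would be constant on $T$ for
some $v\in N$. We would have $c(t+\lambda v-s)=c(t-s)\ge0$ for all $s,t\in T$
and $\lambda\in\R$, and by maximality $T$ would contain a null line.

Finally, let $z\in\dom\varphi_T$. For $v\in N$ and $\lambda>0$,
$$
c(z)+\lambda\,v\cdot z=c(z+\lambda v)\le\varphi_T(z+\lambda v)
\le\varphi_T(z)+\lambda\sigma(v).
$$
Letting $\lambda\to\infty$ gives $v\cdot z\le\sigma(v)$. Hence
$z_\theta:=(1-\theta)z+\theta z_0$ lies in $\Omega$ for $0<\theta\le1$, and
$$
\overline\varphi(z)\le\liminf_{\theta\downarrow0}\overline\varphi(z_\theta)
\le\liminf_{\theta\downarrow0}\varphi_T(z_\theta)\le\varphi_T(z),
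$$
by lower semicontinuity of $\overline\varphi$ and convexity of $\varphi_T$.
\end{proof}

\noindent\textit{Example.} In dimension one, (c) always holds. Indeed, a
maximal monotone $T$ containing a null line coincides with that line, and then
$\varphi_T=c+\delta_T$ is its only representative function.

If $X$ is reflexive and $\dim X\ge2$, take $u^*\ne0$,
$g(x):=\frac12\langle x,u^*\rangle^2$ and $T:=\partial g$. Then $T$ contains a
null line inside $\ker u^*\times\{0\}$. It is represented by $c+\delta_T$ and
by $g(x)+g^*(x^*)$, which differ at $(0,u^*)$. So (c) fails. Thus, in every
reflexive space of dimension at least two, there are sequences with a maximal
monotone limit to which Fact \ref{GL} does not apply, whatever representative
functions are chosen. In particular, convexity of the graphs cannot be removed
from \cite[Theorems 2.3 and 2.4]{GL19}. For such sequences, condition (b) of
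Theorem \ref{main} holds for \emph{every} choice of representative functions.

\section{Operators defined through subdifferentials}\label{secSub}

Following Fitzpatrick \cite{Fit88}, we associate with $h\in\Gamma(Z)$ the
operator
$$T_h:=\{z\in Z:z\in\partial h(z)\}.$$

\begin{lem}\label{shift}
The operator $T_h$ is monotone. If it is maximal monotone, then it is
represented by $h-\lambda$ for some $\lambda\in\R$.
\end{lem}

\begin{proof}
Put $k:=h-c$. For $s,t\in T_h$, the inequality $h(s)\ge h(t)+t\cdot(s-t)$
reads $k(t)-k(s)\le c(s-t)$. Hence
\begin{equation}\label{theta}
|k(s)-k(t)|\le\theta\,c(s-t)\quad\text{for all } s,t\in T_h
\end{equation}
holds with $\theta=1$, and $T_h$ is monotone. Suppose that $T_h$ is maximal.
Given $s,t\in T_h$ with midpoint $m$, there is $u\in T_h$ with $c(u-m)\le0$.
Then
$$c(u-s)+c(u-t)=2c(u-m)+\tfrac12c(s-t)\le\tfrac12c(s-t).$$
So \eqref{theta} for $\theta$ implies \eqref{theta} for $\theta/2$, and $k$
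equals a constant $\lambda$ on $T_h$. The subgradient inequalities at the
points of $T_h$ now give $h-\lambda\ge\varphi_{T_h}\ge c$. Since
$L(h-\lambda)$ is monotone and contains $T_h$, it equals $T_h$.
\end{proof}

\begin{theo}\label{diag}
Let $X$ be a Banach space and let $(h_n)\subset\Gamma(Z)$ epi-converge to
$h\in\Gamma(Z)$, with each $T_n:=T_{h_n}$ of type (D). The following are
equivalent:
\begin{itemize}
\item[(a)] $(T_n)$ converges to $T_h$ and $T_h$ is of type (D);
\item[(b)] $(T_n)$ satisfies {\rm (P)}.
\end{itemize}
Both hold if $(h_n^*)$ epi-converges to $h^*$ on $W$.
\end{theo}

\begin{proof}
By Lemma \ref{shift}, $T_n$ is represented by $h_n-\lambda_n$ for some
$\lambda_n\in\R$. We show that $(\lambda_n)$ is bounded. Let $(y_n)$ be a
recovery sequence at a point $y\in\dom h$. The inequality
$\lambda_n\le h_n(y_n)-c(y_n)$ gives an upper bound. There is $\delta>0$ such
that, for large $n$, $h_n(y_n)\le h(y)+1$ and $h_n\ge h(y)-1$ on the closed
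ball with center $y_n$ and radius $\delta$. By convexity,
$h_n\ge h(y)-1-(2/\delta)\|\cdot-y_n\|$. So, for some $C>0$,
\begin{equation}\label{minor}
h_n\ge-C(1+\|\cdot\|)\quad\text{for large } n.
\end{equation}
Choosing $t\in T_n$ with $r(t)\le1$, we get
$$\lambda_n=h_n(t)-c(t)\ge\tfrac12\|t\|^2-C(1+\|t\|)-1\ge-\tfrac12C^2-C-1.$$

The implication (a)$\Rightarrow$(b) is part of Theorem \ref{main}. Assume (b).
Every subsequence has a further subsequence along which $\lambda_n$ tends to
some $\lambda$. By Theorem \ref{main}\,(3), $(T_n)$ converges along it to
$L(h-\lambda)$, which is of type (D). By Fact \ref{fitz}, $L(h-\lambda)$ is
contained in the monotone set $T_h$, so it equals $T_h$. As this limit does
not depend on the subsequence, (a) follows.

Finally, suppose that $(h_n^*)$ epi-converges to $h^*$, and let
$z_\alpha\in T_{n_\alpha}$ and $w$ be as in (P). We have $h_n^*=c-\lambda_n$
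on $T_n$, and $h_n^*\ge c-\lambda_n$ on $W$ by Fact \ref{typeD}\,(b). For any
$y\in\dom h$ with recovery sequence $(y_n)$,
$$
\liminf_\alpha h_{n_\alpha}^*(z_\alpha)\ge
\lim_\alpha\bigl(y_{n_\alpha}\cdot z_\alpha-h_{n_\alpha}(y_{n_\alpha})\bigr)
=y\cdot w-h(y).
$$
Hence $h^*(w)\le\liminf_\alpha h_{n_\alpha}^*(z_\alpha)<\infty$. Take
$w_n\to w$ with $h_n^*(w_n)\to h^*(w)$. Then
$$
c(z_\alpha)=h_{n_\alpha}^*(z_\alpha)+\lambda_{n_\alpha}
\ge h_{n_\alpha}^*(z_\alpha)-h_{n_\alpha}^*(w_{n_\alpha})+c(w_{n_\alpha}),
$$
so $\liminf_\alpha c(z_\alpha)\ge c(w)$. This is (b).
\end{proof}

In a reflexive space, Mosco-convergence of $(h_n)$ to $h$ implies that of
$(h_n^*)$ to $h^*$ \cite{Mos71}. Theorem \ref{diag} therefore contains
\cite[Theorem 3.1]{GL19}. We close with ordinary subdifferentials, whose
convergence was related to slice convergence by Attouch and Beer \cite{AB93}.
Property (P) is exactly what has to be added to epi-convergence.

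\begin{cor}
Let $X$ be a Banach space and let $(g_n)\subset\Gamma(X)$ epi-converge to
$g\in\Gamma(X)$. Then $(\partial g_n)$ converges to $\partial g$ if and only
if it satisfies {\rm (P)}.
\end{cor}

\begin{proof}
Necessity follows from Theorem \ref{main}\,(2). For sufficiency, the argument
leading to \eqref{minor} gives $g_n\ge-C(1+\|\cdot\|)$ for large $n$. By the
Hahn--Banach sandwich theorem, there are $x_n^*$ with $\|x_n^*\|\le C$ and
$g_n^*(x_n^*)\le C$. Let $(x_n)$ be a recovery sequence at a point of
$\dom g$. Lemma \ref{est}\,(2), applied at $(x_n,x_n^*)$ to the representative
function $g_n(x)+g_n^*(x^*)$, shows that $(d(0,\partial g_n))$ is bounded.
Testing the subgradient inequalities on recovery sequences and passing to the
limit gives $\limsup\partial g_n\subset\partial g$. By
Theorem \ref{main}\,(2), $(\partial g_n)$ converges to a maximal monotone
subset of $\partial g$, that is, to $\partial g$.
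\end{proof}

\end{document}
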